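# SHARP CONVERGENCE ORDERS AND A CRITICAL EXPONENT FOR RECOVERY ESTIMATORS IN ELLIPTIC OPTIMAL CONTROL WITH POWER-TYPE COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study control-constrained optimal control of the Poisson equation on the unit square or cube with the control cost $\frac1q\int|u-u_0|^q$, $2<q\le4$, which is not strongly convex. The state is piecewise linear on a uniform mesh of size $h$, and the control is piecewise constant on a mesh of size $h_U$. For a strongly convex state cost, an $H^3$ co-state, Lipschitz $u$ and $u_0$, and a regular free boundary, we prove that the control error is $O(h_U+h^{8/(3q-2)})$. An example with fixed data attains the exponent $8/(3q-2)$ up to logarithms. If moreover $u_0$ is constant, $u$ is not, and the mesh sizes are comparable, the recovery estimator is asymptotically exact for $q\le10/3$. For $10/3<q\le4$ it can underestimate the error by a power of $h$. For the functional that is quartic in both state and control, we give an example of order $7/9$ in which the estimator also fails.

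*Mathematics subject classification:* 49J20, 49M25, 65N15, 65N30.

*Key words:* Degenerate convex optimal control problems, Finite element approximation, Lower bounds, Pollution, Recovery operator.

## 1. Introduction

Recovery techniques of Zienkiewicz–Zhu type [17] are an inexpensive way to estimate finite element errors in optimal control, and their justification rests on superconvergence. For quadratic costs, Meyer and Rösch [14] obtained second order by post-processing, and Hinze [10] obtained it by leaving the control undiscretized. Asymptotically exact recovery estimators were derived by Li, Liu and Yan [12]. Chen, Fu, Liu, Dai and Wei [5] treated general convex functionals and proved that the recovered control has accuracy $O(h_U^{3/2}+h^2)$. A parabolic counterpart is given in [16]. When there is no control cost, error bounds for the control are known under structural or growth conditions (see, e.g., [7, 8, 11]). On the negative side, local estimators can miss pollution errors [1], and they cannot be robust for conforming approximations of interface problems [13].

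The analysis in [5] requires a strongly convex control cost, see [5, (2.19)]. All three experiments in [5], however, use the cost $\frac14\int(u-u_0)^4$, which is not strongly convex. Their success suggests that the hypothesis might be dispensable. We determine how far it can be relaxed along the scale of costs that joins the theory of [5] to its experiments. We are not aware of earlier sharp orders for this scale.

Let $\Omega=(0,1)^n$, $n\in\{2,3\}$, $f\in L^2(\Omega)$ and $2<q\le4$. The problem is

$$\min_{u\in L^q(\Omega),\ u\ge0}\Big\{g(y)+\frac1q\int_\Omega|u-u_0|^q\Big\},\tag{1.1}$$

$$-\Delta y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.2}$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_m$ and $|\cdot|_m$ for the norm and seminorm of $H^m(\Omega)$, and $\|\cdot\|_{0,t}$ for the norm of $L^t(\Omega)$. Positive constants $c,C$ may depend on the problem but not on the mesh sizes. Put

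$$q'=\frac q{q-1},\qquad \gamma=\frac{q-2}{q-1}=2-q'\in\Big(0,\frac23\Big],\qquad \alpha_q=\frac8{3q-2}.$$

Our results concern uniform state meshes and the regularity hypothesis (H) of Section 2.

1. If $g$ is strongly convex with Lipschitz derivative, then $\|u-u_h\|\le Ch_U+o(h^{\alpha_q})$. The exponent $\alpha_q$ cannot be increased (Theorems 3.1 and 5.1).
2. Suppose in addition that $u_0$ is constant, $u$ is not, and $h_U\simeq h$. Then the recovery estimator is asymptotically exact for every such problem if and only if $q\le10/3$. The order $3/2$ of [5] already fails for $q>22/9$ (Corollary 5.1).
3. For the fully quartic functional used in the experiments of [5], there is a problem with error $h^{7/9}$, up to logarithms, for which the sum of the three recovery estimators is $O(h^{23/27})$ (Theorems 5.1 and 5.2).

The exponent has the following origin. Where the co-state vanishes, a co-state error $\epsilon$ produces a control error $\epsilon^{1/(q-1)}$. This alone would suggest the order $2/(q-1)$ and the critical exponent $3$. But the state cost reacts to the control error and removes its smooth part. The worst co-state therefore consists of bumps of an intermediate width, about $h^{2/5}$ when $q=4$. The mesh resolves these bumps well, and the error appears in the gaps between them.

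Several tools are borrowed. The weighted error measure is a quasi-norm in the spirit of Barrett and Liu [2]. Interpolating between the control error and the state error is familiar from regularization theory [15]. Lemma 3.2 is built on the sublevel set form of van der Corput's lemma (see [4]), and discrete harmonic polynomials are classical [9].

Section 2 describes the discretization. Section 3 proves the upper bound, and Section 4 deduces asymptotic exactness. The examples and lower bounds are in Section 5. Section 6 lists what remains open.

## 2. Finite Element Methods for Degenerate Control Problems

Let $1/h$ be an integer. Divide $\Omega$ into cubes of side $h$, and each cube into the $n!$ simplices that share its diagonal in the direction $(1,\dots,1)$. Let $V^h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $N_z$ the basis function of an interior node $z$, and $I_h$ the nodal interpolation.

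The control mesh is any shape-regular, quasi-uniform simplicial mesh of size $h_U$. Its elements are denoted by $\tau$, and $\pi^c$ is the $L^2$-projection onto the piecewise constants. The set $K^h$ consists of the nonnegative piecewise constants. All integrals are evaluated exactly.

We consider two kinds of state cost:

- **(G2)** $g$ is strongly convex on $L^2(\Omega)$ and $g'$ is Lipschitz continuous, as in the theory of [5];
- **(G4)** $g(y)=\frac14\int_\Omega(y-y_0)^4$ with $y_0\in L^\infty(\Omega)$, as in the experiments of [5].

Let $a(v,w)=(\nabla v,\nabla w)$. Let $S$ be the solution operator of the Dirichlet problem for $-\Delta$, and $S_h$ its Galerkin approximation in $V^h$. Put $\phi(t)=|t|^{q-2}t$. The unique solution of (1.1)–(1.2) is characterized by

$$y=S(f+u),\qquad p=Sg'(y),\qquad u=\max\{0,\,u_0-\phi^{-1}(p)\}.\tag{2.1}$$

The discrete solution $u_h\in K^h$ is characterized by

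$$y_h=S_h(f+u_h),\quad p_h=S_hg'(y_h),\quad (\phi(u_h-u_0)+p_h,\,v_h-u_h)\ge0\quad\forall v_h\in K^h.\tag{2.2}$$

Let $\Omega^+$ be the union of the control elements on which $u>0$, $\Omega^0$ the union of those on which $u=0$, and $\Omega^b$ the remainder. We work with the regularity used in [5]:

- **(H)** $u,u_0\in W^{1,\infty}(\Omega)$, $p\in H^3(\Omega)$, and $\operatorname{meas}(\Omega^b)\le Ch_U$.

For $t\ne t'$ we have the elementary bounds

$$c(|t|+|t'-t|)^{q-2}\le\frac{\phi(t')-\phi(t)}{t'-t}\le C(|t|+|t'-t|)^{q-2}.\tag{2.3}$$

In particular, $\phi^{-1}$ is Hölder continuous with exponent $1/(q-1)$. Since $\Omega$ is convex and $n\le3$, the following estimates are standard (see, e.g., [6]):

$$\|Sv\|_2+\|Sv\|_{0,\infty}+\|S_hv\|_{0,\infty}\le C\|v\|,\qquad \|Sv\|\le C\|v\|_{0,1},\tag{2.4}$$

$$\|(S-S_h)v\|+h|(S-S_h)v|_1+h^{n/2}\|(S-S_h)v\|_{0,\infty}\le Ch^2\|v\|.\tag{2.5}$$

We also need some known properties of the uniform mesh; for (2.7) see [3]. Let $\Delta_h$ be the $(2n+1)$-point difference Laplacian.

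**Lemma 2.1.** *For $v\in H^3(\Omega)$ and $w_h\in V^h$,*

$$a(I_hv,w_h)=-h^n\sum_z w_h(z)\,\Delta_hv(z),\tag{2.6}$$

$$|a(v-I_hv,w_h)|\le Ch^2\|v\|_3|w_h|_1.\tag{2.7}$$

*There is a homogeneous second order operator $\mathcal D$ with constant coefficients such that, with $\mathcal M=\frac1{12}\sum_i\partial_i^4-\mathcal D\Delta$ and $v\in C^5(\bar\Omega)$,*

$$|a(v-I_hv,w_h)-h^2(\mathcal Mv,w_h)|\le Ch^3\|D^5v\|_{0,\infty}\|w_h\|_{0,1}.\tag{2.8}$$

*Proof.* Each simplex has exactly one edge $E$ parallel to the $i$th axis, and on that simplex $\partial_iw_h$ is the difference quotient along $E$. This quotient is zero if $E\subset\partial\Omega$. Otherwise the simplices containing $E$ form a patch of volume $h^n$ that is symmetric about the midpoint of $E$. Summation over the edges gives (2.6). By symmetry, $\partial_i(v-I_hv)$ has mean zero on the patch when $v$ is quadratic, so the Bramble–Hilbert lemma gives (2.7).

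The function $N_z$ is even about $z$ and has integral $h^n$. Taylor expansion gives, up to errors $O(h^{n+3}\|D^5v\|_{0,\infty})$,

$$a(v,N_z)=-h^n(\Delta v+h^2\mathcal D\Delta v)(z),\qquad a(I_hv,N_z)=-h^n\Big(\Delta v+\frac{h^2}{12}\sum_i\partial_i^4v\Big)(z),$$

where $\mathcal D$ is determined by the second moments of $N_z$. The difference equals $h^2(\mathcal Mv,N_z)$ up to an error of the same size. Since $h^n\sum_z|w_h(z)|\le C\|w_h\|_{0,1}$, (2.8) follows. □

## 3. Convergence Analysis

We compare $u_h$ with a function that differs from $\pi^cu$ only near the free boundary.

**Definition 3.1.** *Let $F_\tau(t)$ be the mean of $\phi(t-u_0)+p$ over $\tau$. Define $\tilde u\in K^h$ by $\tilde u=\pi^cu$ on $\Omega^+$, and by $\tilde u|_\tau=\min\{t\ge0:F_\tau(t)\ge0\}$ on every other element.*

By (2.1), $\phi(t-u_0(x))+p(x)$ is negative for $0\le t<u(x)$ and nonnegative for $t\ge u(x)$. Hence $\inf_\tau u\le\tilde u|_\tau\le\sup_\tau u$ for every $\tau$. Under (H) it follows that

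$$\|\tilde u-u\|_{0,\infty}\le Ch_U,\qquad \|\tilde u-\pi^cu\|\le Ch_U^{3/2},\qquad \|\tilde u-\pi^cu\|_{0,1}\le Ch_U^2.\tag{3.1}$$

Set

$$e=u_h-\tilde u,\qquad w=S_he,\qquad d=y_h-y-w,\qquad \mathcal E=\int_\Omega\big(|p|^\gamma e^2+|e|^q\big).$$

Let $\mathcal G(v)=\|v\|^2$ in case (G2), and $\mathcal G(v)=\int_\Omega((y-y_0)^2v^2+v^4)$ in case (G4). The effect of the control mesh is measured by

$$\Theta=\sum_\tau|\tau|\,\omega_\tau^4B_\tau^{q-4},\qquad \omega_\tau=\operatorname{osc}_\tau u+\operatorname{osc}_\tau u_0,\qquad B_\tau=\inf_\tau|u-u_0|+\omega_\tau,$$

where terms with $\omega_\tau=0$ are zero. Since $q\le4$ and $B_\tau\ge\omega_\tau$, we have $\Theta\le Ch_U^q$.

**Lemma 3.1.** *Assume (H), and either (G2) or (G4). Then $\|d\|^2+\mathcal G(d)\le C(h^4+h_U^4)$, and*

$$\mathcal E+\mathcal G(w)\le C\big(\Theta+h^4+h_U^4+|(p-I_hp,e)|+|a(p-I_hp,w)|\big).\tag{3.2}$$

*Proof.* Fix $\tau$ and drop it from the notation. Write $\beta=u-u_0$ and $\vartheta=\omega^4B^{q-4}$. On $\tau$ we have $|\beta|\le B$ and $|\tilde u-u|\le\omega$. If $B\ge3\omega$, then $|\tilde u-u_0|\ge B/3$. If $B<3\omega$, then $B^{q-2}e^2\le|e|^q+81\vartheta$. In both cases (2.3) gives

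$$(F(u_h)-F(\tilde u))\,e\ge c(B^{q-2}e^2+|e|^q)-C\vartheta.\tag{3.3}$$

Suppose that $\tau\subset\Omega^+$. Then $p=-\phi(\beta)$, so $|p|^\gamma\le B^{q-2}$. Moreover, $F(\tilde u)$ is the mean of $\phi(\beta+\xi)-\phi(\beta)$, where $\xi=\pi^cu-u$ has mean zero. If $B\ge3\omega$, then $\phi'$ varies by at most $C\omega B^{q-3}$ over the arguments involved, and therefore $|F(\tilde u)|\le C\omega^2B^{q-3}$. If $B<3\omega$, the same bound follows from $|F(\tilde u)|\le CB^{q-1}$. Thus, for every $\epsilon>0$,

$$|F(\tilde u)e|\le\epsilon B^{q-2}e^2+C(\epsilon)\vartheta.$$

Suppose that $\tau\not\subset\Omega^+$. Then $F(\tilde u)\ge0$ and $F(\tilde u)e=F(\tilde u)|e|$, because $F(\tilde u)>0$ forces $\tilde u=0$. Since $\phi(\beta)+p\ge0$, the mean of $|p|$ is at most $F(\tilde u)+CB^{q-1}$. By Jensen's inequality, the mean of $|p|^\gamma e^2$ is at most

$$F(\tilde u)^\gamma e^2+CB^{q-2}e^2\le F(\tilde u)|e|+|e|^q+CB^{q-2}e^2.$$

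Combining either case with (3.3) and summing over the elements, we obtain

$$(\phi(u_h-u_0)+p,\,e)\ge c\,\mathcal E-C\Theta.\tag{3.4}$$

By (2.2) with $v_h=\tilde u$, the left side is at most

$$(p-p_h,e)=(p-I_hp,e)-a(p-I_hp,w)-(g'(y_h)-g'(y),w).\tag{3.5}$$

Next, $d=(S_h-S)(f+\tilde u)+S(\tilde u-\pi^cu)+S(\pi^cu-u)$. The last term has norm $O(h_U^2)$, since $(\pi^cu-u,Sv)=(\pi^cu-u,Sv-\pi^cSv)$. With (2.4), (2.5) and (3.1) we get $\|d\|\le C(h^2+h_U^2)$ and $\|d\|_{0,\infty}\le C$. This proves the first assertion.

Finally, write $w=(y_h-y)-d$. By (G2), or by (2.3) for the cubic in case (G4), and by Young's inequality,

$$(g'(y_h)-g'(y),w)\ge c\,\mathcal G(y_h-y)-C\mathcal G(d)\ge c\,\mathcal G(w)-C\mathcal G(d).$$

Together with (3.4) and (3.5), this gives (3.2). □

The weight $|p|^\gamma$ degenerates where $p$ is small. The next lemma shows that this set carries little of the Hessian of $p$.

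**Lemma 3.2.** *For $p\in H^3(\Omega)$ and $t>0$,*

$$\int_{\{|p|\le t\}}|D^2p|^2\le Ct^{1/2}\|p\|_3^{3/2}.\tag{3.6}$$

*Proof.* Let $v\in H^3(\mathbb R)$ have compact support, and let $M(\sigma)$ be the number of points at which $|v''|=\sigma$. The set $\{|v''|>\sigma\}$ has at most $M(\sigma)$ components. On each of them $v$ is convex or concave, so $\{|v|\le t\}$ meets it in at most two intervals. Taking a second difference shows that each such interval has length at most $4(t/\sigma)^{1/2}$. The layer cake and area formulas give

$$\int_{\{|v|\le t\}}|v''|^2\le16\,t^{1/2}\int_0^\infty\sigma^{1/2}M(\sigma)\,d\sigma=16\,t^{1/2}\int_{\mathbb R}|v''|^{1/2}|v'''|.$$

Extend $p$ to a function in $H^3(\mathbb R^n)$ supported in a fixed ball. Apply the last inequality on almost every line in a given direction, integrate over the lines, and use the Cauchy–Schwarz inequality. Finitely many second directional derivatives determine $D^2p$, so (3.6) follows. □

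Below, $o(\cdot)$ terms in $h$ may depend on the problem but not on the control mesh.

**Lemma 3.3.** *Let $p\in H^3(\Omega)$ and $\epsilon>0$. Then*

$$|(p-I_hp,e)|\le\epsilon\,\mathcal E+o(h^{q\alpha_q}).\tag{3.7}$$

*If $|D^2p|^2\le C|p|^\gamma$ almost everywhere, the last term can be replaced by $C(\epsilon)h^4$.*

*Proof.* Approximating $p$ by a quadratic polynomial on each simplex gives

$$|p-I_hp|\le Ch^2|D^2p|+Z,\qquad \|Z\|\le Ch^3\|p\|_3.$$

Since $3q'\ge4$, we have $(Z,|e|)\le\epsilon\mathcal E+C(\epsilon)h^4$. The second assertion now follows from Young's inequality.

For the first, put $\theta=3\gamma/4\le1/2$. By Lemma 3.2, $\int_{\{|p|\le t\}}|D^2p|^2\le Ct^\theta$ for all $t>0$. Hence

$$\begin{aligned}h^2\int_\Omega|D^2p||e|&\le\epsilon\mathcal E+Ch^4\int_{\{|p|>t\}}|D^2p|^2|p|^{-\gamma}+Ch^{2q'}\int_{\{|p|\le t\}}|D^2p|^{q'}\\&\le\epsilon\mathcal E+Ch^4t^{\theta-\gamma}+Ch^{2q'}t^{\theta q'/2}.\end{aligned}$$

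Here we used a dyadic decomposition in $|p|$ for the first integral and Hölder's inequality for the second. For $t=h^{4/(2-\theta)}$ the last two terms are both of order $h^{4q'/(2-\theta)}$. It remains to note that

$$q\alpha_q=\frac{4q'}{2-\gamma/2}<\frac{4q'}{2-\theta}<4.\qquad\square$$

**Theorem 3.1.** *Assume (H) and (G2). Then*

$$\|u_h-\tilde u\|_{0,q}^q\le o(h^{q\alpha_q})+C(\Theta+h_U^4),\tag{3.8}$$

$$\|u-u_h\|\le Ch_U+o(h^{\alpha_q}).\tag{3.9}$$

*Under (H) and (G4), $\|u-u_h\|\le C(h_U+h^{2/(q-1)})$.*

*Proof.* Given $\sigma>0$, write $p$ as the sum of a function in $C^\infty(\bar\Omega)$ and a function of $H^3$-norm at most $\sigma$. Apply (2.8) to the first part and (2.7) to the second. Since $|w|_1^2=(e,w)\le\|e\|_{0,q}\|w\|$,

$$|a(p-I_hp,w)|\le C(\sigma)h^2\|w\|+C\sigma h^2\|e\|_{0,q}^{1/2}\|w\|^{1/2}.$$

Young's inequality, with the exponents $2q$, $4$ and $4q/(3q-2)$ in the last term, bounds the right side by

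$$\epsilon(\mathcal E+\|w\|^2)+C(\epsilon,\sigma)h^4+C(\epsilon)(\sigma h^2)^{4q/(3q-2)}.$$

Insert this and (3.7) into (3.2), with a fixed small $\epsilon$. As $\sigma$ is arbitrary and $q\alpha_q=8q/(3q-2)<4$, we obtain (3.8). Then (3.9) follows from (3.1) and $\Theta\le Ch_U^q$.

In case (G4), the last two terms of (3.2) are at most $Ch^2\|e\|$. Hence $\|e\|_{0,q}^q\le C(h_U^q+h^{2q'})$. □

## 4. Global $L^2$ Estimates by Recovery

We use only the following properties of the least-squares patch recovery $R_h$ of [5, 12]. It is linear and reproduces affine functions. Every $\tau$ lies in a patch of elements $\hat\tau$ of diameter at most $Ch_U$ such that

$$\sup_\tau|R_hv|\le C\sup_{\hat\tau}|\pi^cv|.\tag{4.1}$$

Consequently $R_h=R_h\pi^c$, $R_h$ is uniformly bounded on $L^2(\Omega)$, and

$$\|R_hv-v\|\le Ch_U^j|v|_j,\qquad j=1,2.\tag{4.2}$$

The gradient recovery $G_h$ applies an operator of this kind, on the state mesh, to each component of the gradient.

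**Theorem 4.1.** *Assume (H), (G2) and $2<q<4$. Suppose that $u$ is not constant and that $\nabla u=0$ almost everywhere on $\{u=u_0\}$; the latter is automatic if $u_0$ is constant. If $h_U\to0$ and $h^{\alpha_q}\le Ch_U$, then*

$$\|u_h-\pi^cu\|+\|R_hu_h-u\|=o(h_U),\qquad \frac{\|R_hu_h-u_h\|}{\|u-u_h\|}\to1.\tag{4.3}$$

*Proof.* The piecewise constant function $h_U^{-q}\omega_\tau^4B_\tau^{q-4}$ is bounded by $(\omega_\tau/h_U)^q\le C$. At a point where $u\ne u_0$ it is $O(h_U^{4-q})$. At almost every point of $\{u=u_0\}$, both $u$ and $u_0$ are differentiable with zero gradient, so the element containing the point has $\omega_\tau=o(h_U)$. Dominated convergence gives $\Theta=o(h_U^q)$. By (3.8) and (3.1), $\|u_h-\pi^cu\|=o(h_U)$.

By (4.2) and the density of $H^2$ in $H^1$, $\|R_hu-u\|=o(h_U)$. Thus

$$\|R_hu_h-u\|\le C\|u_h-\pi^cu\|+\|R_hu-u\|=o(h_U).$$

For smooth $v$, scaling gives $\|v-\pi^cv\|\ge ch_U|v|_1-C(v)h_U^2$. Also $\|(I-\pi^c)(u-v)\|\le Ch_U|u-v|_1$. Choosing $v$ close to $u$ in $H^1$ and using $|u|_1>0$, we find $\|u-u_h\|\ge\|u-\pi^cu\|\ge ch_U$ for small $h_U$. The limit in (4.3) follows from the triangle inequality. □

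## 5. Examples and Lower Bounds

Throughout this section $h_U\le Ch$, and $h$ is sufficiently small. Choose $r$ and $k$ such that

$$r=2,\ \ 3\le k<4\qquad\text{or}\qquad r=4,\ \ 3\le k<5.$$

Let $\Phi(x)=(1-|x|^2)_+^8$, and fix a large integer $m_0$. For each $m\ge m_0$, place at least $cm^{-2}2^{mn}$ disjoint balls of radius $4\cdot2^{-m}$ in the slab $\{x\in\Omega:\frac1{m+1}<x_1<\frac1m\}$. Let $X_m$ be the set of their centers, and define

$$p=\sum_{m\ge m_0}p_m,\qquad p_m(x)=2^{-mk}\sum_{\xi\in X_m}\Phi\big(2^m(x-\xi)\big).\tag{5.1}$$

Then $0\le p\le\frac18$ and $p\in W^{k,\infty}(\Omega)\cap H_0^1(\Omega)$, where $W^{k,\infty}$ means the Hölder space if $k$ is not an integer. Take

$$g(y)=\frac1r\int_\Omega(y-y_0)^r,\qquad y_0=(\Delta p)^{1/(r-1)},\qquad u_0=1,\qquad f=p^{1/(q-1)}-1,\tag{5.2}$$

with the real cube root when $r=4$. These data do not depend on the meshes. By (2.1), the solution is $y=0$ and $u=1-p^{1/(q-1)}\ge\frac12$, with co-state $p$.

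Since $k\ge3$, the function $p^{1/3}$ is Lipschitz and $|D^2p|\le Cp^{1/3}$. Therefore

$$|D^2p|^2\le Cp^\gamma,\qquad |\nabla u|\le C|u-1|^{(4-q)/3}\le C|u-1|^{(4-q)/4}.\tag{5.3}$$

Thus (H) holds, with $\Omega^b$ empty and $\tilde u=\pi^cu$. The second bound in (5.3) gives $\omega_\tau\le Ch_UB_\tau^{(4-q)/4}$, and so $\Theta\le Ch_U^4$.

Put $s=k-2$ and $\nu=(r-2)/(r-1)$. The restriction on $k$ says that $s\ge1$ and $(2-\nu)s<4$. Define an error scale $\eta$ and a length scale $\delta$ by

$$\eta^{q-1}=h^2\delta^s,\qquad \eta^{q-2}=\delta^{4+\nu s}.\tag{5.4}$$

Both are positive powers of $h$. Explicitly,

$$\eta=h^\alpha,\qquad \alpha=\frac{2(4+\nu s)}{(q-1)(4+\nu s)-(q-2)s}.\tag{5.5}$$

For $r=2$ and $k=3$ we have $\alpha=\alpha_q$. For $r=q=4$ we have $\alpha=(k+4)/9$.

From (5.4), $\eta^q=h^4\delta^{(2-\nu)s-4}$, so $\alpha q<4$. Since $q\le4$, the number $\lambda=1-\alpha(q-2)/2$ is positive, and

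$$h^2\le\eta^{q/2},\qquad h\eta^{q/2}=h^\lambda\eta^{q-1},\qquad \max\{h,\eta\}\le\delta^2.\tag{5.6}$$

**Lemma 5.1.** *For the problem (5.1)–(5.2),*

$$\|e\|_{0,q}\le C\eta,\qquad \|y_h\|_{0,\infty}\le C\delta^2,\qquad \|g'(y_h)-g'(y)\|+|p_h-I_hp|_1\le C\eta^{q/2},\tag{5.7}$$

*and $u_h=1-\phi^{-1}(\pi^cp_h)$.*

*Proof.* Here $\mathcal G(v)$ is comparable to $\int_\Omega(|\Delta p|^\nu v^2+|v|^r)$. Split $p=p'+p''$, where $p'$ contains the levels with $2^{-m}\ge\delta$. Since $\|p''\|_2\le C\delta^s$,

$$|a(p''-I_hp'',w)|=|(S_h(-\Delta p'')-I_hp'',\,e)|\le Ch^2\delta^s\|e\|\le\epsilon\mathcal E+C\eta^q.$$

Inside the unit ball,

$$\Delta\Phi=16(1-|x|^2)^6\big((14+n)|x|^2-n\big),\qquad |D^4\Phi|\le C(1-|x|^2)^4.$$

As $\nu\le2/3$, the function $|D^4\Phi|^2|\Delta\Phi|^{-\nu}$ is integrable there. By scaling,

$$\int_{\{p'>0\}}|D^4p'|^2|\Delta p|^{-\nu}\le C\delta^{(2-\nu)s-4},\qquad \|D^5p'\|_{0,\infty}\le C\delta^{s-3}.$$

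Hence (2.8) and Young's inequality give

$$|a(p'-I_hp',w)|\le\epsilon\mathcal G(w)+C\eta^q+C(h^3\delta^{s-3})^{r/(r-1)}.$$

The last power equals $\eta^q$ if $r=4$, and $(h/\delta)^2\eta^q$ if $r=2$. Now Lemma 3.1, the second part of Lemma 3.3 and (5.6) yield $\mathcal E+\mathcal G(w)\le C\eta^q$.

Since $y_h=S_h(u_h-u)$, (2.4) gives $\|y_h\|_{0,\infty}\le C(\eta+h)\le C\delta^2$. The functions $y_h$ and $y_0$ are bounded, so

$$\|g'(y_h)-g'(y)\|^2\le C\mathcal G(y_h)\le C(\mathcal G(w)+\mathcal G(d))\le C\eta^q.$$

By (2.7), $|S_hg'(y)-I_hp|_1\le Ch^2$, and (5.7) follows. Finally, (2.4) and (2.5) show that $p_h\to p$ uniformly. So $|\pi^cp_h|<1$, and the constraint in (2.2) is inactive. □

**Theorem 5.1.** *For the problem (5.1)–(5.2), all sufficiently small $h$, and every control mesh with $h_U\le Ch$,*

$$c\,h^\alpha|\log h|^{-24}\le\|u_h-\pi^cu\|\le Ch^\alpha,\tag{5.8}$$

$$c\,h^\alpha|\log h|^{-24}\le\|u-u_h\|\le C(h^\alpha+h_U).\tag{5.9}$$

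*In particular, the exponent $\alpha_q$ in Theorem 3.1 cannot be increased.*

*Proof.* The upper bounds follow from Lemma 5.1. For the lower bounds, let $\ell=|\log h|$ and choose $m$ so that $\rho=2^{-m}$ satisfies

$$\tfrac12\delta\ell^{-2}<\rho\le\delta\ell^{-2}.$$

Then $m\simeq\ell$, and $h/\rho$ is bounded by a positive power of $h$.

Consider the polynomials

$$P=x_1^4-6x_1^2x_2^2+x_2^4,\qquad P_h=P-h^2(x_1^2+x_2^2).$$

They satisfy $\Delta P=0$, $\mathcal MP=4$ and $\Delta_hP_h=0$ at every point. Let $\chi$ be a smooth radial function that equals $1$ for $|x|\le2$ and $0$ for $|x|\ge3$. Define

$$W(x)=\rho^{-4}\sum_{\xi\in X_m}\chi\Big(\frac{x-\xi}\rho\Big)P_h(x-\xi),\qquad W_h=I_hW\in V^h,$$

and let $W_0$ be the same sum with $P$ in place of $P_h$. Then $|W_0|\le C$, $|D^2W|\le C\rho^{-2}$ and $|W_h-W_0|\le Ch^2\rho^{-2}$. The support of $W_h$ meets only bumps of level $m$. The two co-state equations therefore give

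$$a(p_m,W_h)=a(p_h,W_h)-(g'(y_h)-g'(y),W_h).\tag{5.10}$$

We estimate the three terms in turn.

*Step 1: the source of the error.* Since $\Delta_hW=0$ on the support of $p_m$, (2.6) gives $a(I_hp_m,W_h)=0$. By (2.8),

$$a(p_m,W_h)=h^2(\mathcal Mp_m,W_0)+O(h^3\rho^{s-3}).$$

Integration by parts yields $(\mathcal Mp_m,W_0)=4\rho^{-4}\int_\Omega p_m\ge cm^{-2}\rho^{s-2}$. Hence

$$\rho^2a(p_m,W_h)\ge c\,\ell^{-2}h^2\rho^s.\tag{5.11}$$

*Step 2: the reaction of the state cost.* Let $v=Se$. Then $\|v\|_2\le C\eta$. Since $y_h-v=(S_h-S)e+d$, we also have $\|y_h-v\|\le Ch^2$.

Let $D$ be the ball of radius $4\rho$ about a point $\xi\in X_m$, and $v_D$ the $L^2(D)$-projection of $v$ onto the affine functions. Then

$$\|v-v_D\|_{L^2(D)}\le C\rho^2|v|_{H^2(D)},\qquad \sup_D|v_D|\le C\eta.$$

On $D$ the function $y_0$ is radial about $\xi$. So $(v_D-y_0)^{r-1}-(-y_0)^{r-1}$ is a sum of radial functions multiplied by polynomials of degree at most three. Since $P=\operatorname{Re}(x_1+ix_2)^4$, integration over the angle in the $(x_1,x_2)$-plane shows that this sum is orthogonal to $W_0$ on $D$. Furthermore,

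$$|(y_h-y_0)^{r-1}-(v_D-y_0)^{r-1}|\le C\rho^{\nu s}|y_h-v_D|\quad\text{on }D.$$

This is trivial for $r=2$. For $r=4$ it holds because $|y_0|\le C\rho^{s/3}$ and $|y_h|+|v_D|\le C\delta^2\le C\rho^{s/3}$.

Summing over the balls gives $|(g'(y_h)-g'(y),W_0)|\le C\rho^{\nu s}(\rho^2\eta+h^2)$. Using (5.7) for the difference $W_h-W_0$, we obtain

$$\rho^2|(g'(y_h)-g'(y),W_h)|\le C\big(\rho^{4+\nu s}\eta+h^2\rho^{2+\nu s}+h^2\eta^{q/2}\big).\tag{5.12}$$

*Step 3: the gaps between the bumps.* Let $\Sigma$ be the union of the shells $\frac32\rho<|x-\xi|<\frac72\rho$, $\xi\in X_m$. If $\Delta_hW(z)\ne0$, the support of $N_z$ lies in $\Sigma$. By (2.6),

$$\rho^2|a(p_h,W_h)|\le C\int_\Sigma|p_h|.$$

On the control elements that meet $\Sigma$ we have $p=I_hp=0$ and $u=1$. There $|\pi^cp_h|=|e|^{q-1}$ by Lemma 5.1. Poincaré's inequality on these elements and (5.7) give

$$\rho^2|a(p_h,W_h)|\le C\int_\Sigma|e|^{q-1}+Ch\eta^{q/2}.\tag{5.13}$$

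*Step 4: conclusion.* Insert (5.11)–(5.13) into (5.10), and divide by $h^2\rho^s=\eta^{q-1}(\rho/\delta)^s$. By (5.4) and (5.6),

$$c\,\ell^{-2}\le\frac1{h^2\rho^s}\int_\Sigma|e|^{q-1}+\Big(\frac\rho\delta\Big)^{4-(1-\nu)s}+\rho^{2-(1-\nu)s}+h^\lambda\Big(\frac\delta\rho\Big)^s.$$

We have $(1-\nu)s<2$ for both values of $r$. So the second term on the right is at most $\ell^{-4}$, and the last two are bounded by positive powers of $h$. All three can be absorbed. Since $s<3$,

$$\int_\Sigma|e|^{q-1}\ge c\,\ell^{-8}\eta^{q-1}.$$

Hölder's inequality and (5.7) now yield

$$\int_\Sigma|e|\ge\Big(\int_\Sigma|e|^{q-1}\Big)^{q-1}\Big(\int_\Omega|e|^q\Big)^{-(q-2)}\ge c\,\ell^{-24}\eta.\tag{5.14}$$

On $\Sigma$ we have $e=u_h-\pi^cu=u_h-u$, and both lower bounds follow. □

**Remark 5.1.** The bounds (5.9), with $h_U=0$, also hold for the variational discretization of [10]. In that case $\pi^c$ is the identity, and (3.4) with $\Theta=0$ follows at once from (2.3) and $\phi(u-1)+p=0$. The rest of the proof is unchanged.

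Next we show that recovery does not remove this error and, when $\alpha<1$, does not detect it. Let

$$\mathrm{Est}=\|R_hu_h-u_h\|+\|G_hy_h-\nabla y_h\|+\|G_hp_h-\nabla p_h\|$$

be the sum of the three estimators of [5].

**Theorem 5.2.** *Under the conditions of Theorem 5.1,*

$$\|R_hu_h-u\|\ge c\,h^\alpha|\log h|^{-24}.\tag{5.15}$$

*If $\alpha<1$, then*

$$\mathrm{Est}\le Ch^{\alpha+\frac{1-\alpha}{q-1}},\qquad \frac{\mathrm{Est}}{\|u-u_h\|}\le Ch^{\frac{1-\alpha}{q-1}}|\log h|^{24}\to0.\tag{5.16}$$

*Proof.* By (4.1) and the reproduction of constants, $|R_hu_h-u_h|\le C\operatorname{osc}_{\hat\tau}u_h$ on $\tau$. Put $\bar p=\pi^cI_hp$ and $\zeta=\pi^c(p_h-I_hp)$, so that $1-u_h=\phi^{-1}(\bar p+\zeta)$. Define $J|_\tau=\operatorname{osc}_{\hat\tau}\zeta$. Poincaré's inequality, (5.7) and (5.6) give $\|J\|\le Ch^\lambda\eta^{q-1}$. Hence

$$\|J^{1/(q-1)}\|\le C\eta h^{\lambda/(q-1)}.\tag{5.17}$$

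If $\tau$ meets $\Sigma$, then $\bar p=0$ on $\hat\tau$, and so $\operatorname{osc}_{\hat\tau}u_h\le CJ^{1/(q-1)}$. Thus (5.15) follows from (5.14) and (5.17).

Now let $\tau$ be arbitrary and $\tau'\subset\hat\tau$. Set

$$t=\phi^{-1}(\bar p_\tau+\zeta_\tau)=1-u_h|_\tau,\qquad t'=\phi^{-1}(\bar p_{\tau'}+\zeta_\tau).$$

The numbers $\bar p_\tau$ and $\bar p_{\tau'}$ are convex combinations of values of $p$ within distance $Ch$ of $\tau$. Since $\phi^{-1}(p)=1-u$ is Lipschitz, their images under $\phi^{-1}$ lie within $Ch$ of $1-\pi^cu|_\tau=t+e_\tau$. Two applications of (2.3) give

$$(|t|+|t'-t|)^{q-2}|t'-t|\le C|\bar p_{\tau'}-\bar p_\tau|\le Ch(|t|+|e_\tau|+h)^{q-2}.$$

If $|t|\ge|e_\tau|+h$, then $|t'-t|\le Ch$. Otherwise $|t'-t|^{q-1}\le Ch(|e_\tau|+h)^{q-2}$. Moreover, $t'$ differs from $1-u_h|_{\tau'}$ by at most $CJ_\tau^{1/(q-1)}$. Therefore

$$|R_hu_h-u_h|\le C\big(h+h^{1/(q-1)}|e|^\gamma+J^{1/(q-1)}\big).$$

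By (5.7) and (5.17),

$$\|R_hu_h-u_h\|\le C\eta\big(h^{1-\alpha}+h^{(1-\alpha)/(q-1)}+h^{\lambda/(q-1)}\big).$$

The two gradient estimators are $O(h)$, because (2.5) and (4.2) imply $\|G_hS_hv-\nabla S_hv\|\le Ch\|v\|$. Since $\lambda\ge1-\alpha>0$, the first bound in (5.16) follows. The second follows from (5.9). □

**Corollary 5.1.** *Let $2<q\le4$ and $h_U\simeq h$. Consider the problems that satisfy (H) and (G2) and have constant $u_0$ and nonconstant $u$.*

*(a) If $q\le10/3$, the estimator $\|R_hu_h-u_h\|$ is asymptotically exact for each of them.*

*(b) If $q>10/3$, one of them has $\mathrm{Est}/\|u-u_h\|\to0$ at an algebraic rate.*

*(c) If $q>22/9$, there is one for which neither $\|u_h-\pi^cu\|$ nor $\|R_hu_h-u\|$ is $O(h_U^{3/2}+h^2)$.*

*Proof.* We have $\alpha_q\ge1$ exactly when $q\le10/3$, and $\alpha_q<3/2$ exactly when $q>22/9$. Apply Theorem 4.1, and Theorems 5.1 and 5.2 with $r=2$ and $k=3$. □

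Table 5.1 lists three cases with the quartic control cost.

Table 5.1: Consequences of Theorems 5.1 and 5.2 for $q=4$.

| State cost | Co-state | $\delta$ | Control error, up to logarithms | Est |
|---|---|---|---|---|
| quadratic | $W^{3,\infty}$ | $h^{2/5}$ | $h^{4/5}$ | $O(h^{13/15})$ |
| quartic | $W^{3,\infty}$ | $h^{1/3}$ | $h^{7/9}$ | $O(h^{23/27})$ |
| quartic | $W^{4,\infty}$ | $h^{1/3}$ | $h^{8/9}$ | $O(h^{25/27})$ |

In the first row all data are Lipschitz, and the control cost is $\int_\Omega j(u)$ with $j(t)=(t-1)^4/4$. Both $u$ and $u_h$ take values in $(0,2)$. We may therefore replace $j$ outside $[0,2]$ by a smooth, strictly convex continuation that is quadratic at infinity, without changing either solution. The problem then satisfies the hypotheses of [5] except for the strong convexity of the control cost, so that hypothesis cannot be weakened to strict convexity. For $n=3$, the other two rows have exactly the functional and state equation of [5, Example 3], with different data.

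## 6. Conclusions and Discussions

For the control costs $\frac1q\int|u-u_0|^q$ with $2<q\le4$, under (H) and (G2), a uniform state mesh contributes an error of sharp order $8/(3q-2)$ to the control. In the setting of Corollary 5.1, asymptotic exactness of the control estimator extends up to $q=10/3$ and no further. For $10/3<q<4$, Theorem 4.1 restores it when the control mesh is the coarser one, with $h_U\ge ch^{8/(3q-2)}$. This reverses the relation between the two meshes assumed in [5].

Several questions remain open. For the fully quartic functional under (H), with $h_U\simeq h$, we have only shown that the worst-case order lies between $2/3$ and $7/9$. We have not decided whether the order $3/2$ survives for $2<q\le22/9$, and the power of the logarithm has not been optimized. Our examples use co-states that vanish on an open set, so they make no prediction about the particular data computed in [5]. Adaptively refined state meshes and exponents $q>4$ are not covered.
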